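# On the Capacity per Unit-Energy of Gaussian Random Many-Access Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random many-access channel of blocklength $n$ has $\ell_n$ users, of which on average $k_n$ are active and $z_n=\ell_n-k_n$ are silent. Without feedback, its capacity per unit-energy under the joint error probability falls from the single-user value to zero as $k_n\log\ell_n$ passes from sublinear to superlinear in $n$. We ask whether feedback removes the logarithm. For noiseless output feedback, an expected-energy constraint, and $k_n\to\infty$, we show that the transition is governed by $k_n\log(2+z_n)$, so only the silent users remain inside the logarithm. When $k_n=o(n)$, we also find the exact capacity per unit-energy across the transition. Thus feedback raises the threshold for $k_n$ from $n/\log n$ to $n$ if all users are active, but leaves it at $n/\log n$ for every fixed activity probability in $(0,1)$. In the latter case, granting the inactive users any constant positive expected energy restores the single-user value for all $k_n=o(n)$. Under an almost-sure energy constraint, feedback does not move the threshold.

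## I. Introduction

In the many-access channel (MnAC) of Chen, Chen, and Guo [1], the number of users $\ell_n$ grows with the blocklength $n$. Each user is active with probability $\alpha_n$ and is otherwise silent. Ravi and Koch studied the capacity per unit-energy of the Gaussian MnAC, first for $\alpha_n=1$ [2] and then for random activity [3]. With $k_n=\alpha_n\ell_n$ bounded away from zero, they showed that it equals the single-user value $(\log e)/N_0$ if $k_n\log\ell_n=o(n)$, and zero if $k_n\log\ell_n=\omega(n)$. If $k_n\log \ell_n=\Theta(n)$, it lies strictly between these values [4]. The logarithm arises because decoding all users correctly requires an energy of order $\log\ell_n$ per active user.

Feedback is a natural remedy. With feedback, a single user can send a bit without error using finite expected energy [5]. For a fixed number of users with equal powers, the feedback sum capacity of the Gaussian channel is known through the work of Ozarow [6], Kramer [7], and Sula, Gastpar, and Kramer [8]. Its limit for many users was studied in [9]. In these works every user is active, and the blocklength tends to infinity before the number of users does. In random access, feedback has been used for stopping [10], scheduling [11], and acknowledgments [12]. To our knowledge, its effect on the scaling law of [2]–[4] has not been examined.

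We show that this effect is decided by the silent users. An active user who has been decoded wrongly sees the mistake and can object. A silent user who has been declared active cannot. Let $z_n=\ell_n-k_n$, and assume noiseless output feedback, a constraint on expected energy, and $k_n\to\infty$. We prove that the single-user value is achievable if $k_n\log(2+z_n)=o(n)$, and that no positive rate per unit-energy is achievable if $k_n\log(2+z_n)=\omega(n)$. For $k_n=o(n)$, we give an exact formula between these regimes in terms of two limiting parameters. We further show that the logarithm is indeed caused by silence, by finding how the formula changes when inactive users may spend a little energy.

Section II sets up the model, and Section III contains the main results. Section IV treats inactive users that may transmit, as well as the almost-sure energy constraint. The lemmas are proved in the appendices.

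## II. Problem Formulation and Preliminaries

### A. Model and Definitions

The messages $\mathbf W=(W_1,\dots,W_{\ell_n})$ are independent. Each equals $0$ with probability $1-\alpha_n$, in which case the user is inactive, and equals each of $1,\dots,M_n$ with probability $\alpha_n/M_n$. We write $k_n=\alpha_n\ell_n$ and $z_n=\ell_n-k_n$. The channel outputs are
$$Y_t=\sum_{i=1}^{\ell_n}X_{i,t}+Z_t,\qquad t=1,\dots,n,$$
where the $Z_t$ are i.i.d. $\mathcal N(0,N_0/2)$ and independent of $\mathbf W$.

**Definition 1.** An $(n,M_n,E_n,\epsilon)$ feedback code consists of:

1. Encoders $X_{i,t}=f_{i,t}(W_i,Y^{t-1})$ with $f_{i,t}(0,\cdot)=0$ and
$$\mathbb E\Big[\sum_{t=1}^nX_{i,t}^2\,\Big|\,W_i=m\Big]\le E_n\qquad\text{for all $i$ and } m=1,\dots,M_n.\tag{1}$$
2. A decoder $\hat{\mathbf W}=g(\mathbf Y)$ with $\Pr\{\hat{\mathbf W}\ne\mathbf W\}\le\epsilon$.

If the encoders ignore the feedback, this is the symmetric code of [3].

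**Definition 2.** A rate per unit-energy $\dot R$ is achievable if, for all $\epsilon,\delta>0$ and all sufficiently large $n$, some $(n,M_n,E_n,\epsilon)$ feedback code has $(\log M_n)/E_n>\dot R-\delta$. We denote the supremum of the achievable rates by $\dot C_F$.

In Section IV, the condition $f_{i,t}(0,\cdot)=0$ is relaxed to
$$\mathbb E\Big[\sum_{t=1}^nX_{i,t}^2\,\Big|\,W_i=0\Big]\le E_n^0.\tag{2}$$
Our converse lemmas allow for this. Elsewhere, $E_n^0=0$.

### B. Order Notations and Conventions

The symbols $O,o,\Omega,\omega,\Theta$ have their usual meaning as $n\to\infty$. In proofs we often drop the subscript $n$, and we put $L=n/k_n$.

We also scale the noise to unit variance and measure energy in units of $N_0$. A signal $\mathbf x$ then has energy $\frac12\|\mathbf x\|^2$, and the budgets are $\mathsf E=E_n/N_0$ and $\mathsf E^0=E_n^0/N_0$. Information is measured in nats, and $H_2$ is the binary entropy function. In units of $(\log e)/N_0$, the rate per unit-energy is $(\ln M)/\mathsf E$.

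Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Given $\mathbf W=\mathbf w$, the output has density
$$p_{\mathbf w}(\mathbf y)=\prod_t\phi\Big(y_t-\sum_if_{i,t}(w_i,y^{t-1})\Big).$$
Suppose that $p$ and $p'$ are two densities of this form, and that the input sum in $p$ exceeds that in $p'$ by $\Delta_t(y^{t-1})$. Then, under $p$,
$$\ln\frac{p(\mathbf Y)}{p'(\mathbf Y)}=\sum_t\Big(\tfrac12\Delta_t^2+\Delta_tZ_t\Big),\qquad D(p\|p')=\tfrac12\,\mathbb E\sum_t\Delta_t^2.\tag{3}$$
Users whose encoder and message are the same in $p$ and $p'$ do not contribute to $\Delta_t$.

## III. Capacity per Unit-Energy

### A. Our Main Results

Let $\psi(R)=\sinh^2(R)/R$, with $\psi(0)=0$. This function is continuous and increasing, and it grows superlinearly. Define
$$c(u,v)=\sup_{r>0}\ \frac{r}{\max\{\,r+v,\ \psi(r+u)\,\}},\qquad 0\le u\le v.$$
Note that $c(0,0)=1$.

**Theorem 1.** Assume that $k_n\to\infty$, that $k_n=o(n)$, and that the limits
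$$u=\lim_{n\to\infty}\frac{k_n}{n}\ln\frac{\ell_n}{k_n},\qquad v=\lim_{n\to\infty}\frac{k_n}{n}\ln(1+z_n)$$
exist and are finite. Then
$$\dot C_F=\frac{\log e}{N_0}\,c(u,v).$$

*Proof:* Given in Subsection III-B. ∎

We have $u\le v$ because $\ell_n/k_n\le1+z_n$ when $k_n\geq1$. To interpret the formula, let the payload be $rL$ nats. The term $\psi(r+u)$ is the energy, in multiples of $L$, needed to carry the messages and identities of the active users at the many-user feedback sum capacity. Indeed, $\psi$ is a reparametrization of [9, Eq. (15)]. The term $r+v$ is the energy needed to keep every silent user from being declared active. Only the larger term counts, because one signal can serve both purposes.

For example, fix $\alpha_n=\alpha$ and let $k_n\sim\beta n/\ln n$ with $\beta>0$. If $\alpha=1$, then $u=v=0$ and the single-user value is achieved. If $0<\alpha<1$, then $u=0$, $v=\beta$, and
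$$c(0,\beta)=\frac{r}{r+\beta},\qquad\text{where $r>0$ solves }\ \sinh^2r=r(r+\beta).$$
For $\beta=1$ this is about $0.57$, however close $\alpha$ is to one.

**Theorem 2.** Assume that $k_n\to\infty$.

1. If $k_n\log(2+z_n)=o(n)$, then $\dot C_F=(\log e)/N_0$.
2. If $k_n\log(2+z_n)=\omega(n)$, then $\dot C_F=0$.
3. If $k_n=\Theta(n)$, then $\dot C_F>0$ if, and only if, $z_n\to0$.

*Proof:* Given in Subsection III-C. ∎

By Part 3), linearly many users who are always active can communicate at a positive rate per unit-energy. Without feedback this is impossible even under the per-user error probability [3, Theorem 3]. We do not determine the positive value of $\dot C_F$ in Part 3).

### B. Proof of Theorem 1

**Achievability.** Fix $r>0$, $s>\max\{r+v,\psi(r+u)\}$, and $0<\epsilon<1$. For all large $n$, we construct a code with $M=\lceil e^{rL}\rceil$, $\mathsf E=sL$, and error probability at most $\epsilon$. Its rate is at least $r/s$, which suffices.

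The code has two stages. The first is given almost all of the time and energy. It may make many errors, but it almost never makes one to which no active user can object.

**Lemma 1.** Assume that $k\to\infty$, $L\to\infty$, and $\ln(1/\alpha)/L\to u$. Let $v$ be any number with $v\ge u$, and let $r,s,M$ be as above. There is an $\eta\in(0,1/4)$ such that, for every $\delta\in(0,1)$ and all large $n$, the following holds. The users can be divided into $B\le k$ blocks of at most $b$ users, where $\ln b=uL+o(L)$, and there is a feedback scheme with these properties:

(i) It takes at most $(1-\eta)n$ channel uses, and no user ever spends more energy than $(s-\eta)L$.

(ii) Given any value of $W_i$, the probability that some estimate in the block of user $i$ is wrong is at most $\delta$.

(iii) Given any $\mathbf W$ with $W_i=0$, the probability that user $i$ is declared active while all active users of its block are decoded correctly is at most $e^{-(v+\eta/2)L}$.

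*Proof:* Given in Appendix A. ∎

The second stage repairs errors by means of rare, strong objections followed by retransmissions. For a single user this is a classical idea; see [13], [14]. We apply it to nested groups of users, so that its cost does not grow with $\log k$. Retransmissions use the following scheme.

**Lemma 2.** Let $\lambda\ge2$ be an integer and $U$ a set of users with $|U|M\le e^\lambda$. There is a variable-length feedback scheme for $U$, in which inactive users are silent, with the following properties for every message vector with $d$ active users. The error probability is at most $2e^{-2\lambda}$, and each user spends energy at most $58\lambda$. The length is at most $1+100\lambda|U|$ and has mean at most $101\lambda(d+1)$.

*Proof:* Given in Appendix B. ∎

We first describe the second stage without a time limit. It has one parameter, an integer $\lambda_0\ge2$ with $bM\le e^{\lambda_0}$. Put
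$$\lambda_j=\lambda_0+j,\qquad\epsilon_j=e^{-\lambda_j},\qquad J=\lceil\log_2B\rceil.$$
The *clusters* of level $0$ are the blocks. Those of level $j+1$ are formed by merging the clusters of level $j$ in pairs, possibly leaving one unpaired. Thus level $J$ has a single cluster.

In round $j=0,\dots,J$, each cluster of level $j$ is polled in a channel use of its own. Every active user of the cluster whose current estimate is wrong *objects* by sending $4\sqrt{\lambda_j}$. If the output exceeds $2\sqrt{\lambda_j}$, the cluster retransmits by Lemma 2 with $\lambda=\lambda_j$, and the result replaces all of its estimates. The estimates and the schedule are functions of past outputs, so all users know them.

Say that a round *fails* on a cluster if the poll misjudges whether someone objected, or if the retransmission is decoded wrongly. Given $\mathbf W$ and the past, this has probability at most $\frac12e^{-2\lambda_j}+2e^{-2\lambda_j}\le\epsilon_j$. If the round does not fail, all active users of the cluster have correct estimates afterwards. In particular, after round $J$ all active users are decoded correctly with probability at least $1-\epsilon_J$.

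Call a cluster *busy* if one of its users objects or it retransmits. For $j\ge1$, this requires a failure on the cluster in round $j$, or on one of its at most two subclusters in round $j-1$. Hence, given any value of $W_i$, the level-$j$ cluster of user $i$ is busy with probability at most $\pi_j$, where $\pi_0=\delta+\epsilon_0$ by (ii), and $\pi_j=3\epsilon_{j-1}$ for $j\ge1$. Let
$$\Gamma=\sum_{j\ge0}\pi_j\lambda_j=\delta\lambda_0+O(\lambda_0e^{-\lambda_0}).\tag{4}$$

In round $j$ a user spends at most $8\lambda_j+58\lambda_j$, and it spends nothing unless its cluster is busy. Each level has at most $B\le k$ clusters, and on average $k$ users are active. The costs of the second stage therefore satisfy
$$\begin{aligned}
\text{expected energy of a user, given its message}&\le66\,\Gamma,\\
\text{expected length of all retransmissions}&\le101(k+B)\Gamma\le202\,k\Gamma,\\
\text{number of polls}&\le\textstyle\sum_{j=0}^J\lceil B/2^j\rceil\le3B.
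\end{aligned}\tag{5}$$

Now take $\lambda_0=\lceil(r+v+1)L\rceil$, which is admissible for large $n$ because $u\le v$. Consider an inactive user $i$, and suppose that no round fails on a cluster containing it. Any retransmission by such a cluster then makes $\hat W_i$ correct for good. So the final estimate can be wrong only if the first stage declared $i$ active and nobody in its block objected in round $0$. This is the event in (iii). Consequently, for large $n$ and every $\mathbf w$ with $w_i=0$,
$$\Pr\{\hat W_i\ne0\mid\mathbf W=\mathbf w\}\le e^{-(v+\eta/2)L}+\sum_j\epsilon_j\le2e^{-(v+\eta/2)L}.\tag{6}$$
The joint error probability is thus at most $\epsilon_J+2ze^{-(v+\eta/2)L}$. This vanishes because $z\le e^{(v+o(1))L}$.

It remains to impose the time limit. Choose $\delta$ such that $202\,\delta(r+v+1)<\eta\epsilon$. By (4), $66\Gamma\le\eta L$ for large $n$, so the energy constraint holds. We stop all transmissions at time $n$, which can only save energy. By (5) and Markov's inequality, the scheme is unfinished at that time with probability at most
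$$\frac{202\,k\Gamma}{\eta n-3B}\ \longrightarrow\ \frac{202\,\delta(r+v+1)}{\eta}<\epsilon.$$
This proves achievability.

**Converse.** The next two lemmas hold for every feedback code with error probability at most $\epsilon$, provided that $\epsilon'=\epsilon+k^{-1/2}\le1/2$. The first takes the place of the bound $E_n=\Omega(\log\ell_n)$ in [3, Lemma 3].

**Lemma 3.** Let $q=\min\{1,\,2\epsilon/z+2\mathsf E^0\}$, with $q=1$ if $z=0$. Then
$$\mathsf E\ge(1-\epsilon')\ln(M/q)-H_2(\epsilon').$$

*Proof:* Given in Appendix C. ∎

**Lemma 4.** The quantity $R=I(\mathbf W;\mathbf Y)/n$ satisfies
$$nR\ge(1-\epsilon')\,k\ln(M/\alpha)-\ln2\qquad\text{and}\qquad\psi(R)\le\frac{k\mathsf E+z\mathsf E^0}{n}.$$

*Proof:* The second inequality is the many-user form of the converse in [8], [9]. Since we need it at every blocklength and for every number of users, Appendix D gives a short direct proof, together with a proof of the first. ∎

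Suppose that a rate $\rho>0$ is achievable. Then there are codes whose error probabilities $\epsilon^{(n)}$ tend to zero and for which $\liminf(\ln M)/\mathsf E\ge\rho$. In particular, $M\ge2$ for large $n$. Put $r_n=(\ln M)/L$ and $s_n=\mathsf E/L$.

For large $n$, Lemma 4 gives $R\ge r_n/2-o(1)$ and $\psi(R)\le s_n\le2r_n/\rho$. Since $\psi$ is superlinear,
$$r_n=O(1)\qquad\text{and}\qquad s_n=O(1).\tag{7}$$
Of the assumptions of the theorem, this step used only $k\to\infty$.

Lemma 3, with $q\le1$ and $M\ge2$, gives $\rho\le1$. This settles the case $v=0$. If $v>0$, then $\liminf\ln(1/q)/L\ge v$. Pass to a subsequence along which $(r_n,s_n)\to(r,s)$. Lemmas 3 and 4 then give $s\ge r+v>0$ and $s\ge\psi(r+u)$. Hence $\rho\le r/s\le c(u,v)$. ∎

### C. Proof of Theorem 2

Part 1) is Theorem 1 with $u=v=0$.

Next suppose that a positive rate is achievable. By (7) and $M\ge2$, we have $L=\Omega(1)$ and $\mathsf E=O(L)$. Lemma 3 then yields
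$$\ln\max\Big\{1,\frac{z}{2\epsilon^{(n)}}\Big\}\le2(\mathsf E+\ln2)=O(L).\tag{8}$$
Thus $\ln(2+z)=O(L)$, which proves Part 2). If moreover $L=O(1)$, then (8) gives $z=O(\epsilon^{(n)})\to0$. This is the necessity in Part 3).

For sufficiency, let $z\to0$ and $k\le\mu n$ for a constant $\mu$. Take $M=2$ and blocks of a fixed size $b\ge\max\{2,32\mu\}$, the last possibly smaller. Then $B\le k$ and $4B\le n/4$ for large $n$.

In the first stage each block has one channel use, in which its $j$th user sends $A3^{j-1}$ times its message. The receiver rounds the output to a multiple of $A$ and reads off the ternary digits. Property (ii) then holds with $\delta=e^{-A^2/8}$. We follow this by the second stage with a constant $\lambda_0$. By (4), we can choose first $\lambda_0$ and then $A$ so large that $202\mu\Gamma\le1/4$. By (5), the expected energy is bounded by a constant.

Without the time limit, an error requires that some user is inactive or that round $J$ fails. This has probability at most $z+\epsilon_J$, which vanishes since $J\to\infty$.

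To check the time limit, fix $j_0$ and split the length into three parts.

- The first stage and the polls take at most $4B\le n/4$ channel uses.
- The retransmissions in rounds $0,\dots,j_0$ have total mean length at most $n/4$. The contributions of the $O(n)$ clusters of level $j_0$ are uniformly bounded. They are also independent, since they involve different messages and noise samples. By Chebyshev's inequality, their sum exceeds $n/2$ with vanishing probability.
- By Markov's inequality, the later retransmissions exceed $n/4$ with probability at most $808\mu\sum_{j>j_0}\pi_j\lambda_j$.

Letting $n\to\infty$ and then $j_0\to\infty$ shows that the scheme finishes by time $n$ with probability tending to one. Hence $\dot C_F>0$. ∎

## IV. Other Energy Constraints

We first let the inactive users transmit, subject to (2). The number of silent users is then, in effect, capped at $N_0/E_n^0$.

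**Theorem 3.** Assume that $k_n\to\infty$, $k_n=o(n)$, and $z_nE_n^0=o(n)$. Assume further that $u$ and
$$v_0=\lim_{n\to\infty}\frac{k_n}{n}\ln\Big(1+\min\Big\{z_n,\frac{N_0}{E_n^0}\Big\}\Big)$$
exist and are finite. Then the capacity per unit-energy with feedback under (1) and (2) is $c(u,v_0)(\log e)/N_0$.

For instance, let $\alpha_n=1/2$ and $k_n\sim n/\sqrt{\log n}$. The capacity per unit-energy is zero if $E_n^0=0$, and it is $(\log e)/N_0$ if $E_n^0$ is any positive constant.

*Proof:* For large $n$ we have $\min\{z,1/\mathsf E^0\}\ge z/n$ and $\ell/k\le L(1+z/n)$. Hence $u\le v_0$. The converse of Theorem 1 applies with $v_0$ in place of $v$, because $1/q\ge\frac14\min\{z,1/\mathsf E^0\}$ and Lemma 4 gives $\psi(R)\le s_n+o(1)$.

For achievability, run both stages with $v_0$ in place of $v$. For those $n$ with $z\le1/\mathsf E^0$, we have $z\le e^{(v_0+o(1))L}$, and the earlier analysis applies unchanged.

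For the other $n$, we have $\mathsf E^0\ge e^{-(v_0+o(1))L}$. We then run the second stage once more, now letting every user with a wrong estimate object, whether active or not. A round that does not fail on a cluster now leaves all of its estimates correct. So the final error probability, without the time limit, is at most $\epsilon_J$.

By (6), given $\mathbf W$, a block enters this additional pass with a wrong estimate with probability at most $\epsilon_J+2be^{-(v_0+\eta/2)L}=o(1)$. By (4) and (5), the pass therefore costs an active user $o(L)$ expected energy and has expected length $o(n)$. Both fit into the slack left by our choice of $\delta$.

An inactive user transmits only when it objects. It does so with probability at most $2e^{-(v_0+\eta/2)L}$ in round $0$, and at most $\epsilon_{j-1}$ in round $j\ge1$. For large $n$, its expected energy is thus at most
$$16\lambda_0e^{-(v_0+\eta/2)L}+8\sum_{j\ge1}\lambda_j\epsilon_{j-1}\le e^{-(v_0+\eta/4)L}\le\mathsf E^0.\qquad∎$$

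Finally, we return to silent users and require the energy constraint to hold with probability one. The threshold of [3] then cannot be improved by feedback.

**Theorem 4.** Replace (1) by the requirement that $\sum_tX_{i,t}^2\le E_n$ almost surely. If $k_n\to\infty$ and $k_n\log\ell_n=\omega(n)$, then the capacity per unit-energy with feedback is zero.

*Proof:* Suppose that a positive rate is achievable. The new constraint implies (1). So, as in Subsection III-C, we have $M\ge2$, $L=\Omega(1)$, $\mathsf E=O(L)$, and $\ln(2+z)=O(L)$.

Let $P$, $i^\star$, and $\mathcal A$ be as in Appendix C. Let $P'$ differ from $P$ in that user $i^\star$ sends the cyclic successor of $W_{i^\star}$ in $\{1,\dots,M\}$. All output laws have positive densities, so the signals for both messages meet the energy constraint $P$-almost surely. By (3), $D(P\|P')\le4\mathsf E$.

The transmitted messages have the same law under $P'$ as under $P$. Under $P'$, the event $\mathcal A$ implies that user $i^\star$ is the only one whose transmitted message is decoded wrongly. Hence
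$$P'(\mathcal A)\le\frac1k\sum_i\Pr\{\text{user $i$ is the only one decoded wrongly}\}\le\frac1k.$$
Since $P(\mathcal A)\ge1/2$, inequality (12) gives $4\mathsf E\ge\frac12\ln k-\ln2$. Therefore $\ln\ell\le\ln k+\ln(1+z)=O(L)$, a contradiction. ∎

## Appendix A: Proof of Lemma 1

**A linear code.** We use a constant-gain Hadamard version of Kramer's code [7]. Besides its rate and power, we need the sign of its input correlations.

Fix $R>0$ and a power of two $K$. Put
$$x=e^{2R}-1,\qquad a=e^{R/K},\qquad\kappa=\frac{x}{K(1+x)},\qquad\psi_K=\frac{x}{2K}\sum_{d=0}^{K-1}a^{-2d}.$$
As $K\to\infty$, we have $\psi_K\to x(1-e^{-2R})/(4R)=\psi(R)$.

Let $\mathbf h_1,\dots,\mathbf h_K\in\{\pm1\}^K$ be the columns of a Hadamard matrix, extended by $\mathbf h_{t+K}=\mathbf h_t$. Sender $j\in\{1,\dots,K\}$ starts from a point $\xi_{j,1}\in[0,1]$ and uses
$$X_{j,t}=h_{j,t}\xi_{j,t},\qquad\xi_{j,t+1}=a(\xi_{j,t}-\kappa h_{j,t}Y_t).$$
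After $N$ steps, the receiver estimates $\boldsymbol\xi_1$ by $\kappa\sum_{t\le N}a^{1-t}\mathbf h_tY_t$. The estimation error is $a^{-N}\boldsymbol\xi_{N+1}$.

Let $\zeta_{\nu,t}=\langle\mathbf h_\nu,\boldsymbol\xi_t\rangle$ for $\nu=1,\dots,K$. If $t\not\equiv\nu\pmod K$, then $\zeta_{\nu,t+1}=a\zeta_{\nu,t}$. If $t\equiv\nu$, then $Y_t=\zeta_{\nu,t}+Z_t$, and $a^K=\sqrt{1+x}$ gives
$$\zeta_{\nu,t+K}=\frac{\zeta_{\nu,t}-xZ_t}{\sqrt{1+x}}.$$
These are $K$ stable autoregressions with stationary variance $x$, driven by disjoint sets of noise samples. The influence of $\boldsymbol\xi_1$ decays geometrically, uniformly on $[0,1]^K$. In particular, $\mathbb E\|\boldsymbol\xi_t\|^2$ is bounded.

In the stationary regime, $\zeta_{1,t},\dots,\zeta_{K,t}$ are independent and centered. The one with $\nu\equiv t+d$, where $0\le d<K$, has variance $xa^{-2d}$. Since $\boldsymbol\xi_t=K^{-1}\sum_\nu\zeta_{\nu,t}\mathbf h_\nu$, the ergodic theorem gives
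$$\frac1N\sum_{t=1}^NX_{i,t}X_{j,t}\ \longrightarrow\ G_{ij}=\frac{x}{K^3}\sum_{t=1}^K\sum_{d=0}^{K-1}a^{-2d}\chi_t\chi_{t+d},\qquad\chi_t=h_{i,t}h_{j,t},$$
in probability and uniformly in $\boldsymbol\xi_1$. The double sum is the quadratic form of a circulant matrix. Its eigenvalues are $(1-a^{-2K})/(1-a^{-2}\omega)$ with $\omega^K=1$, and these have positive real parts. Therefore
$$G_{jj}=2\psi_K/K\qquad\text{and}\qquad G_{ij}\ge0\ \text{ for all } i,j.\tag{9}$$

**The scheme.** Choose $\eta\in(0,1/4)$ so small that $R=(r+u+\eta)/(1-3\eta)$ satisfies
$$\max\{r+v,\psi(R)\}<s-3\eta.$$
Given $\delta$, fix a power of two $K\ge2/(\eta^2\delta)$ with $\psi_K<s-3\eta$. Put
$$b=\lfloor(1-\eta)K/\alpha\rfloor,\qquad N_c=\lceil\sqrt L\,\rceil,\qquad N=\lfloor(1-3\eta)KL\rfloor,\qquad\tau=(r+v+\eta)L.$$
Divide the users into $B=\lceil\ell/b\rceil$ blocks of at most $b$ users. Each block has $N_c+N+K$ channel uses of its own and proceeds as follows.

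1. *Scheduling.* The block is divided as evenly as possible into $N_c$ cells. Each cell has one channel use, in which its active users send $L^{1/4}$. The cell is marked if the output exceeds $L^{1/4}/2$. If more than $K$ cells are marked, the block stops and all of its users are declared inactive. Otherwise, the active users of the $j$th marked cell take the role of sender $j$, and all other users stay silent.

2. *Transmission.* The at most $bM$ pairs of a user and a nonzero message are mapped to points of $[0,1]$ spaced at least $1/(bM)$ apart. The senders run the linear code from their points for $N$ steps. Each unassigned role starts from the point $0$. Its inputs are then known functions of past outputs, so everybody simulates it by adding these inputs to the output.

3. *Confirmation.* Each role has one more channel use, in which its sender transmits a positive constant of energy $(s-2\eta-(1-3\eta)\psi_K)L$.

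A user stops transmitting for the rest of the stage if its next symbol would raise its energy above $(s-\eta)L$. These rules define the encoders for all messages and outputs, and hence define a density $p_{\mathbf w}$ for every message vector $\mathbf w$ of the block.

The receiver rounds its estimate for each assigned role to the nearest point. If the resulting pairs name distinct users, they form a candidate vector $\mathbf w'$. For a set $\mathcal S$ of users, let $\mathbf w'\setminus\mathcal S$ be $\mathbf w'$ with these users made inactive. In the spirit of Forney's erasure rule [15], the candidate is accepted if
$$\ln\frac{p_{\mathbf w'}(\mathbf Y)}{p_{\mathbf w'\setminus\mathcal S}(\mathbf Y)}\ge|\mathcal S|\,\tau\quad\text{for every nonempty set $\mathcal S$ of users active in }\mathbf w'.\tag{10}$$
If no candidate is accepted, all users of the block are declared inactive.

**Property (i).** Since $\alpha b\ge(1-\eta)K-1\ge(1-2\eta)K$, we have $B\le k/((1-2\eta)K)+1$. As $k\to\infty$ and $L\to\infty$, it follows for large $n$ that $B\le k$ and that the total length is at most
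$$\Big(\frac{1-3\eta}{1-2\eta}+o(1)\Big)n\le(1-\eta)n.$$
The energy bound holds by construction.

**Property (ii).** Fix the value of $W_i$. The number of other active users in the block has mean at most $(1-\eta)K$ and variance at most $K$. By Chebyshev's inequality, the block has more than $K$ active users with probability at most $1/(\eta^2K)\le\delta/2$.

Each user shares its cell with at most $b/N_c$ others. So some cell contains two active users with probability at most $(K+K^2)/N_c\to0$. Some cell is marked or left unmarked wrongly with probability at most $N_ce^{-\sqrt L/8}\to0$.

Outside these events, every active user has a role of its own, and every assigned role has a sender. We show that decoding then succeeds with probability $1-o(1)$, uniformly in the messages.

First ignore the stopping rule. By (9), each active user spends energy $(s-2\eta+o(1))L$ in probability. Thus, with probability $1-o(1)$, the rule is never invoked, and we may analyze the process without it. Since $a^N=e^{(r+u+\eta+o(1))L}$ and $bM=e^{(r+u+o(1))L}$, the candidate equals the true vector with probability $1-o(1)$.

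For the true vector, the left side of (10) is given by (3) with $\Delta_t=\sum_{j\in\mathcal S}X_{j,t}$. The cross terms of the linear code are asymptotically nonnegative by (9), and the confirmations occupy distinct channel uses. Hence, in probability,
$$\tfrac12\sum_t\Delta_t^2\ge|\mathcal S|(s-2\eta)L-o(L).$$
The term $\sum_t\Delta_tZ_t$ has mean zero and variance $O(L)$. Since $s-2\eta>r+v+\eta$ and there are at most $2^K$ sets $\mathcal S$, the test (10) is passed with probability $1-o(1)$. This proves (ii).

**Property (iii).** Let $\mathbf w$ be the true vector of the block. The event in (iii) means that the receiver accepts some $\mathbf w'$ obtained from $\mathbf w$ by activating $\sigma\ge1$ further users, one of whom is $i$. By (10), this requires $p_{\mathbf w}(\mathbf Y)\le e^{-\sigma\tau}p_{\mathbf w'}(\mathbf Y)$, which has probability at most $e^{-\sigma\tau}$ under $p_{\mathbf w}$.

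There are at most $b^{\sigma-1}M^\sigma$ such vectors. Moreover, $bMe^{-\tau}\to0$ because $u\le v$. For large $n$, the probability in (iii) is therefore at most
$$\sum_{\sigma\ge1}b^{\sigma-1}M^\sigma e^{-\sigma\tau}\le2Me^{-\tau}\le e^{-(v+\eta/2)L}.\qquad∎$$

## Appendix B: Proof of Lemma 2

First, all active users send $4\sqrt\lambda$ in one channel use. The receiver takes $\hat d$ to be the integer in $\{0,\dots,|U|\}$ nearest to $Y/(4\sqrt\lambda)$. Then $\Pr\{\hat d\ne d\}\le e^{-2\lambda}$ and $\mathbb E\hat d\le d+1$. If $\hat d=0$, all users are declared inactive.

Otherwise let $N=100\lambda\hat d$, and let $\mathcal V$ be the set of pairs of a user and a nonzero message. We claim that there are signatures $\mathbf c_\nu\in\{\pm1\}^N$, $\nu\in\mathcal V$, such that
$$\Big\|\sum_\nu\beta_\nu\mathbf c_\nu\Big\|^2\ge\frac{N\sigma}{2}\tag{11}$$
for every $\boldsymbol\beta\in\{0,\pm1\}^{\mathcal V}$ with $\sigma$ nonzero entries, where $1\le\sigma\le2\hat d$.

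This follows from the usual argument for random sign matrices; cf. [16]. Draw all signs independently and uniformly, and fix $\boldsymbol\beta$. Let $V$ be the square of one coordinate of the sum in (11), divided by $\sigma$. Then $\mathbb EV=1$ and $\mathbb EV^2\le3$, so $\mathbb Ee^{-V/6}\le1-\frac16+\frac3{72}\le e^{-1/8}$. By the Chernoff bound, (11) fails with probability at most $e^{N/12-N/8}=e^{-N/24}$. There are at most $(2e^\lambda+1)^{2\hat d}\le e^{4\lambda\hat d}<e^{N/24}$ vectors $\boldsymbol\beta$, which proves the claim.

Each active user now sends its signature divided by $\sqrt{\hat d}$, so its total energy is $8\lambda+50\lambda$. The total length is $1+100\lambda\hat d$, which satisfies the stated bounds. The receiver uses minimum-distance decoding among the message vectors with $\hat d$ active users.

Suppose that $\hat d=d$. By (11), a competitor whose set of pairs differs from the true set in $\sigma$ elements is at squared distance at least $50\lambda\sigma$. It is therefore preferred with probability at most $e^{-6\lambda\sigma}$. There are at most $e^{\lambda\sigma}$ such competitors, and $\sum_{\sigma\ge1}e^{-5\lambda\sigma}\le e^{-2\lambda}$. ∎

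## Appendix C: Proof of Lemma 3

As in [3], we compare message vectors that differ in few positions. For probability measures $P,Q$ and an event $\mathcal A$, the data-processing inequality gives
$$D(P\|Q)\ge P(\mathcal A)\ln\frac1{Q(\mathcal A)}-H_2\big(P(\mathcal A)\big).\tag{12}$$
Let $K_{\rm a}$ be the number of active users and $\mathcal F$ the error event. Since $K_{\rm a}$ has variance at most $k$,
$$\mathbb E[K_{\rm a}\mathbf 1_{\mathcal F}]\le k\epsilon+\mathbb E|K_{\rm a}-k|\le k\epsilon'.\tag{13}$$

Draw a user $i^\star$ uniformly, and draw $\mathbf W$ conditionally on $W_{i^\star}\ne0$. We consider three laws of $(i^\star,\mathbf W,\mathbf Y)$, in each of which all other users follow the code:

- Under $P$, user $i^\star$ sends its message $W_{i^\star}$.
- Under $Q$, it sends zeros.
- Under $Q_0$, it uses its encoder for the message $0$.

By (3), $D(P\|Q)\le\mathsf E$. If $z>0$, we likewise have $D(Q_0\|Q)\le\mathsf E^0$. Define
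$$\mathcal A=\{\hat{\mathbf W}=\mathbf W\},\qquad\mathcal A'=\{\hat W_{i^\star}\ne0,\ \hat W_j=W_j\text{ for all }j\ne i^\star\}.$$
By (13), $P(\mathcal A^c)=\mathbb E[K_{\rm a}\mathbf 1_{\mathcal F}]/k\le\epsilon'$. Under $Q$, the message $W_{i^\star}$ is uniform on $\{1,\dots,M\}$ and independent of $i^\star$, the other messages, and $\mathbf Y$. Hence $Q(\mathcal A)=Q(\mathcal A')/M$. By (12), it remains to show that $Q(\mathcal A')\le q$, and we may assume $z>0$.

The events that user $i$ is the only one decoded wrongly are disjoint subsets of $\mathcal F$. Therefore
$$Q_0(\mathcal A')=\frac1z\sum_i\Pr\{W_i=0\text{ and user $i$ is the only one decoded wrongly}\}\le\frac\epsilon z.$$
Relative entropy dominates squared Hellinger distance, so $\big(\sqrt{Q(\mathcal A')}-\sqrt{Q_0(\mathcal A')}\big)^2\le\mathsf E^0$. It follows that $Q(\mathcal A')\le2\epsilon/z+2\mathsf E^0$. ∎

## Appendix D: Proof of Lemma 4

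Let $\imath(\mathbf w)=-\ln\Pr\{\mathbf W=\mathbf w\}$, so that $\imath(\mathbf W)\ge K_{\rm a}\ln(M/\alpha)$. Since entropy is at most cross-entropy,
$$H(\mathbf W|\mathbf Y)\le\ln2+\Pr(\mathcal F)\,H(\mathbf W\mid\mathcal F)\le\ln2+\mathbb E[\imath(\mathbf W)\mathbf 1_{\mathcal F}].$$
Thus $I(\mathbf W;\mathbf Y)\ge\mathbb E[K_{\rm a}\mathbf 1_{\mathcal F^c}]\ln(M/\alpha)-\ln2$, and (13) gives the first inequality.

For the second, we combine the dependence-balance idea of [17] with a transport of the output to a Gaussian variable. Such a transport was used for the entropy power inequality in [18].

Consider first one channel use $Y=S+Z$, where $S=\sum_iX_i$ and $X_i$ is a function of $W_i$. Here $\mathbf W$ may have any law on a finite set. Let $R_1=I(\mathbf W;Y)$, and let $p$ and $F$ be the density and distribution function of $Y$. Put $T=\Phi^{-1}\circ F$, so that $T(Y)$ is standard normal.

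The function $\phi\circ\Phi^{-1}$ is concave, since its second derivative is $-1/(\phi\circ\Phi^{-1})$. By Jensen's inequality,
$$p(y)=\mathbb E\big[(\phi\circ\Phi^{-1})(\Phi(y-S))\big]\le\phi(T(y)).$$
Hence $T'=p/(\phi\circ T)$ takes values in $(0,1]$. The variable $V=-\ln T'(Y)$ is therefore nonnegative, and $\mathbb EV=h(Y)-h(Z)=R_1$.

Gaussian integration by parts, applied once to $Z$ and once to $T(Y)$, gives
$$\mathbb E[Z\,T(Y)]=\mathbb E\,T'(Y)=\mathbb Ee^{-V},\qquad\mathbb E[Y\,T(Y)]=\mathbb E\big[(T^{-1})'(T(Y))\big]=\mathbb Ee^{V}.$$
The first identity is justified because $T$ is Lipschitz. The second is justified by Tonelli's theorem, because $T^{-1}$ is smooth and increasing and $Y$ has finite variance. Since $\sinh$ is convex on $[0,\infty)$, subtracting the two gives
$$\mathbb E[S\,T(Y)]=2\,\mathbb E\sinh V\ge2\sinh R_1.$$

Let $\theta\ge0$. For each value of $W_i$, apply the Donsker–Varadhan inequality to $D(P_{Y|W_i}\|P_Y)$ with the test function $\theta X_iT(y)$. As $T(Y)$ is standard normal, averaging yields
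$$I(W_i;Y)\ge\theta\,\mathbb E[X_iT(Y)]-\tfrac12\theta^2\,\mathbb EX_i^2.$$
Summing over the users, we obtain
$$\sum_iI(W_i;Y)\ge2\theta\sinh R_1-\tfrac12\theta^2\sum_i\mathbb EX_i^2.\tag{14}$$

Now apply (14) to channel use $t$ of the code, conditionally on $Y^{t-1}$, and average over $Y^{t-1}$ and $t$. The independence of the messages, the chain rule, and the convexity of $\sinh$ give
$$R\ge\frac1n\sum_iI(W_i;\mathbf Y)\ge2\theta\sinh R-\theta^2\,\frac{k\mathsf E+z\mathsf E^0}{n}.$$
For $R>0$, the choice $\theta=R/\sinh R$ proves the claim. For $R=0$ it is trivial. ∎
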